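# Short Proofs of Two Refined Chernoff Bounds for Sums of Independent Bernoulli Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia obtained two upper tail bounds for a sum of $n$ independent Bernoulli random variables with parameters $0<p_i<1$, at thresholds strictly between the mean and $n$. We prove both bounds, with their original constants, from the first derivative of the logarithm of the moment generating function. The first bound follows from $1/(1+x)\ge 1-x$, and the second from the Cauchy–Schwarz inequality. Neither proof needs an estimate for the exponential or the logarithm, or a refinement of the arithmetic mean-geometric mean inequality.

*Key words:* Chernoff bound, Bennett's inequality, Bernoulli random variable

---

## 1 The Chernoff Bound and Its Refinements

Consider a sum $X=X_1+\dots+X_n$ of independent Bernoulli random variables with success probabilities $p_i\in(0,1)$. Write

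$$p=\frac1n\sum_{i=1}^n p_i,\qquad \nu=\frac1n\sum_{i=1}^n p_i^2,\qquad \sigma^2=\nu-p^2\ge 0.$$

Fix $\delta>0$ with $(1+\delta)p<1$, and put $m=(1+\delta)np$. These are the assumptions of Xia (2008), and they apply to both theorems below. We also write $q_i=1-p_i$, $q=1-p$, and

$$w=\frac1n\sum_{i=1}^n p_iq_i=p-\nu=pq-\sigma^2>0.$$

For $t\ge0$, set $y=e^t-1$ and $L(t)=n^{-1}\sum_{i=1}^n\log(1+p_iy)$. Independence gives $\mathbf{E}e^{tX}=e^{nL(t)}$, so Markov's inequality yields the Chernoff bound

$$P\{X>m\}\le\Big(e^{L(t)-(1+\delta)pt}\Big)^n. \tag{1}$$

A prime will always denote differentiation with respect to $t$. Since $1+p_iy=q_i+p_ie^t$, we have

$$L(0)=0,\qquad 1-L'(t)=\frac1n\sum_{i=1}^n\frac{q_i}{1+p_iy}. \tag{2}$$

We will estimate $L'$ rather than $L$. It is a rational function of $y$, so the estimates are purely algebraic.

Theorems 2.1 and 3.1 below are Theorems 2.2 and 3.2 of Xia (2008). Xia derives the first from an inequality of the form $1+x\le e^{x-ax^2}$, proved by counting zeros of derivatives. Because $\operatorname{Var}X=nw$, that theorem is also the Bernoulli case of the inequality of Bennett (1962). The textbook proof of Bennett's inequality uses the monotonicity of $(e^x-1-x)/x^2$ and then $1+x\le e^x$ (Boucheron et al., 2013). Another familiar route bounds $L''$ and integrates twice. Section 2 needs only $1-x^2\le1$ and one integration, a modest saving over these already short proofs.

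For the second theorem, Xia invokes the refined arithmetic mean-geometric mean inequality of Cartwright and Field (1978). Short proofs of such refinements estimate the remainder of the logarithm about the geometric mean; see Mercer (2003), and Alzer (1996) for the underlying integral identity. Section 3 needs neither the refinement nor the remainder estimate.

The closest related work is Janson (2016), whose sharper bound on $L$ is recovered at the end of Section 3. Proving a tail bound by integrating an estimate for $L'$ is a standard device; see, for example, Chatterjee (2007). Our contribution is the derivation of the two known bounds from (2).

## 2 First Refinement Using the Inequality $1/(1+x)\ge 1-x$

**Theorem 2.1** *(Bennett, 1962; Xia, 2008) Under the assumptions of Section 1, $P\{X>m\}\le\theta_1^{\,n}$, where*

$$\theta_1=e^{\delta p}\left(\frac{p-\nu}{(1+\delta)p-\nu}\right)^{(1+\delta)p-\nu}. \tag{3}$$

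**Proof:** For $x\ge0$, we have $1/(1+x)\ge1-x$, because $1\ge1-x^2$. Hence (2) gives $1-L'(t)\ge q-wy$, that is, $L'(t)\le p+w(e^t-1)$. Integrating from $0$ to $t$, we obtain

$$L(t)-(1+\delta)pt\le w(y-t)-\delta pt. \tag{4}$$

At $y=\delta p/w$, the right side equals $\delta p-(w+\delta p)\log(1+\delta p/w)=\log\theta_1$. Now apply (1). ∎

The right side of (4) has derivative $wy-\delta p$, so $\log\theta_1$ is its minimum over $t\ge0$. This minimum is nondecreasing in $w=p-\nu$. Replacing $w$ by $p$ therefore shows that $\theta_1$ is at most the classical value $e^{\delta p}/(1+\delta)^{(1+\delta)p}$.

## 3 Second Refinement Using the Cauchy–Schwarz Inequality

The second bound involves the coefficients

$$a_2=(1-(1+\delta)p)(2p-\sigma^2),\qquad a_1=2(p-p\delta-p^2-p^2\delta-\sigma^2),\qquad a_0=-2\delta p.$$

Since $(1+\delta)p<1$ and $\sigma^2<pq$, we have $a_2>0>a_0$. Thus

$$y_1=\frac{-a_1+\sqrt{a_1^2-4a_0a_2}}{2a_2}>0.$$

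**Theorem 3.1** *(Xia, 2008) Under the assumptions of Section 1, $P\{X>m\}\le\theta_2^{\,n}$, where*

$$\theta_2=\left(1+py_1-\frac{\sigma^2y_1^2}{2(1+y_1)}\right)(1+y_1)^{-(1+\delta)p}. \tag{5}$$

**Proof:** By the Cauchy–Schwarz inequality and (2),

$$q^2\le\left(\frac1n\sum_{i=1}^n q_i(1+p_iy)\right)\left(\frac1n\sum_{i=1}^n\frac{q_i}{1+p_iy}\right)=(q+wy)(1-L'). \tag{6}$$

Put $z=y/(1+y)=1-e^{-t}$ and $F(t)=1+py-\tfrac12\sigma^2yz$. From $yz=y-z$ and $(y-z)'=y+z$, we get $F-F'=q+\sigma^2z$. Using $w=pq-\sigma^2$ and then $(1+py)z-y=-qyz$, we find

$$\begin{aligned}
(q+wy)(F-F')&=\big(q(1+py)-\sigma^2y\big)\big(q+\sigma^2z\big)\\
&=q^2(1+py-\sigma^2yz)-\sigma^4yz\ \le\ q^2F.
\end{aligned} \tag{7}$$

The left side of (7) is positive, so $F>0$. Together, (6) and (7) give $F-F'\le(1-L')F$, that is, $L'\le F'/F$. Since $L(0)=0=\log F(0)$, integration yields $e^{L(t)}\le F(t)$. Now apply (1) at $y=y_1$. ∎

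The proof uses only the positivity of $y_1$. This value is also the best choice, because

$$2(1+y)\big(F'-(1+\delta)pF\big)=a_2y^2+a_1y+a_0.$$

Thus $F(t)e^{-(1+\delta)pt}$ decreases from $1$ until $y=y_1$ and increases afterwards. In particular, $0<\theta_2<1$.

Inequality (6) alone suffices for both theorems, since $q^2/(q+wy)\ge q-wy$ recovers the estimate used in Section 2. It can also be integrated exactly. Put $r=w/q\in(0,1)$ and $c=q/(1-r)$. Then (6) reads

$$1-L'\ge\frac{q}{1+ry}=c\,\big(t-\log(1+ry)\big)',$$

and therefore

$$L(t)\le(1-c)t+c\log(1+ry),\qquad t\ge0. \tag{8}$$

This is inequality (3.7) of Janson (2016), which is obtained there from an analogue of Jensen's inequality for functions whose third derivative has constant sign.

## References

H. Alzer. A proof of the arithmetic mean-geometric mean inequality. *American Mathematical Monthly*, 103:585, 1996.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

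S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean-geometric mean inequality. *Proceedings of the American Mathematical Society*, 71(1):36–38, 1978.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

S. Janson. Large deviation inequalities for sums of indicator variables. arXiv:1609.00533, 2016. Written in 1994.

P. R. Mercer. Refined arithmetic, geometric and harmonic mean inequalities. *Rocky Mountain Journal of Mathematics*, 33, 2003.

Y. Xia. Two refinements of the Chernoff bound for the sum of nonidentical Bernoulli random variables. *Statistics & Probability Letters*, 78, 2008.
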